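\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{infthm}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Local Harmonics of Learning:\\ Gabor Filters Emerge from Invariance to Deformations}
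\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a neuron trained to be invariant to small random deformations of its input learns a Gabor filter. The weights are real, the input is white noise, and the activation ranges over a class that includes ReLU. In a high-resolution limit, every local minimum of the invariance loss is a plane wave under a Gaussian envelope, and perturbed gradient descent finds such a filter in polynomial time from any initialization. The envelope is explicit and does not depend on the activation. For an overcomplete layer with an orthogonality penalty, we prove that almost all neurons of an optimal layer are Gabor filters, and we compute how they are distributed over positions, frequencies and orientations. Invariance was known to produce global harmonics. Our results show that it also produces localized features, with no sparsity prior and no structure in the images.
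\end{abstract}

\noindent\textbf{Keywords:} Invariant neural networks, Gabor filters, harmonic analysis, loss landscapes

\section{Introduction and Related Work}

The first layer of a vision system tends to look the same however it was obtained. Simple cells in the visual cortex and early neurons in trained networks are both well described by \emph{Gabor filters}, that is, sinusoidal gratings multiplied by a Gaussian window \cite{daugman,olah}. Explaining this is a basic test for a theory of learned representations.

Marchetti, Hillar, Kragic and Sanborn \cite{marchetti} proposed invariance as the cause. They proved that the weights of certain complex-valued networks invariant to a finite group are harmonics of that group. They left open how to treat real weights, and how to obtain \emph{localized} harmonics, which are the ones seen in vision. Other analyses based on symmetry also lead to global features. Plane waves arise in slow feature analysis \cite{sprekeler} and in contrastive learning \cite{torralba}. Irreducible representations arise in quadratic networks that learn group multiplication, through margin maximization \cite{morwani} or gradient flow \cite{he}.

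Localized features have been approached in two ways. The first attributes them to the statistics of the images. Sparse coding, independent component analysis and temporal coherence yield Gabor-like filters in simulations on natural data \cite{olshausen,bell,hurri}, and non-Gaussian inputs drive spatial localization in simple networks \cite{ingrosso,lufkin}. The second derives them from design principles. Gabor functions are extremal for the uncertainty principle \cite{daugman}, a fact linked to invariance in \cite{anselmi}, and wavelet filters make a representation stable under deformations \cite{mallat}. We know of no earlier proof that minimizing the invariance loss of a standard neuron over free weights results in a Gabor filter.

We give such a proof. The loss has the same form as the training objective of \cite{marchetti}, but the input is moved by a smooth random deformation, so that different regions of the image are shifted by different amounts. Localization, orientation, frequency tuning and the Gaussian envelope all follow from this change.

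Several of our tools come from other fields. We use the wave packets of C\'ordoba and Fefferman \cite{cordoba} and a compactness argument in the spirit of Lions \cite{lions}. For the square activation, the limiting problem that we reach is to maximize the fidelity of a Gaussian quantum channel, whose \emph{global} maximizers are known to be Gaussians \cite{caves,jung}. We need, and prove, the corresponding statement for second-order critical points and general activations. Our descent directions are inspired by the way in which continuous measurement and decoherence select Gaussian wave functions \cite{diosi,zurek}.

\subsection{Overview of Results}

The main result describes the loss landscape of one neuron.

\begin{infthm}[Theorem \ref{thm:main} and Corollary \ref{cor:gd}]
Consider a ReLU-like neuron whose weights are free within a broad isotropic band of frequencies. At high resolution, every second-order critical point of its invariance loss is close to a Gabor filter. Perturbed gradient descent finds one in polynomial time.
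\end{infthm}

The band excludes the lowest frequencies, where a neuron can be nearly invariant by averaging the whole image. In a layer, the orthogonality penalty of \cite{marchetti} has the same effect, and no lower cutoff is needed.

\begin{infthm}[Theorem \ref{thm:layer} and Corollary \ref{cor:density}]
Consider an overcomplete layer with an orthogonality penalty. If no neuron can lower the loss by moving within a fixed small radius, then almost all neurons are Gabor filters. At a global minimum they are distributed over positions and frequencies according to an explicit density.
\end{infthm}

\section{Mathematical Background}

Signals are functions on the torus $\T=(\R/2\pi\Z)^d$, where $d\ge1$ is arbitrary and $d=2$ for images. Inner products are those of $L^2$, conjugate-linear in the first argument. The integer $N$ is the resolution, and $h=1/N$.

\subsection{Deformations}

Fix smooth vector fields $\tau_1,\dots,\tau_r$ on $\T$. For $\gamma\in\R^r$, put $\tau_\gamma=\sum_i\gamma_i\tau_i$ and let $\Phi_\gamma$ be the flow of $\tau_\gamma$ at time $\sqrt h$. It acts on signals by the orthogonal operator
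\[
(U_\gamma x)(y)=x(\Phi_\gamma(y))\,\big(\det D\Phi_\gamma(y)\big)^{1/2},\qquad U_{-\gamma}=U_\gamma^{-1}.
\]
Throughout, $\gamma$ is a standard Gaussian vector and $U=U_\gamma$. Typical displacements are thus small compared with the image and large compared with a pixel.

\begin{definition}
The \emph{moment map} of the fields is $p(y,\xi)=(\xi\cdot\tau_1(y),\dots,\xi\cdot\tau_r(y))$. The fields are \emph{local} if $p$ is an injective immersion of $\T\times(\R^d\setminus\{0\})$ into $\R^r$.
\end{definition}

The number $\gamma\cdot p(y,\xi)$ is the rate at which the flow shifts the phase of a grating of frequency $\xi$ at the point $y$. Locality says that these rates determine both $y$ and $\xi$. Global translations determine only $\xi$.

\subsection{Activations}

Let $X,Y$ be standard Gaussians with correlation $\rho$. The \emph{kernel} of an activation $\sigma\colon\R\to\R$ is
\[
F(\rho)=\operatorname{Cov}(\sigma(X),\sigma(Y))=\sum_{l\ge1}c_l\rho^l,
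\]
where the $c_l\ge0$ are the squared Hermite coefficients of $\sigma$ \cite{daniely}.

\begin{definition}
The activation $\sigma$ is \emph{rectifying} if $\sum_l l c_l<\infty$ and $\inf_{|\rho|<1}F''(\rho)>0$.
\end{definition}

The first condition holds whenever $\sigma$ is locally Lipschitz and $\E\,\sigma'(X)^2<\infty$.

\subsection{Harmonic Analysis in Phase Space}\label{sec:phase}

A reference for this section is \cite{folland}. For $z=(a,b)\in\R^{2d}$, the \emph{Weyl operator} on $L^2(\R^d)$ is $\pi(z)u(t)=e^{ib\cdot(t+a/2)}u(t+a)$. It satisfies
\[
\pi(z)\pi(z')=e^{i\omega(z,z')/2}\pi(z+z'),\qquad \omega(z,z')=a\cdot b'-a'\cdot b .
\]
The \emph{ambiguity function} $A_u(z)=\ip{u}{\pi(z)u}$ determines $u$ up to a phase.

Let $\cS$ be the Schwartz space on $\R^d$. For $\zeta=(y,\xi)\in\T\times\R^d$ and $u\in\cS$, the \emph{wave packet} $T_\zeta u$ is the periodization of
\[
y'\longmapsto h^{-d/4}\,e^{i\xi\cdot(y'-y)/h}\,u\big((y'-y)/\sqrt h\big).
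\]
We will see that $U_\gamma$ acts on the envelope $u$ approximately as $\pi(z_\zeta(\gamma))$, up to a phase, where
\[
z_\zeta(\gamma)=\big(\tau_\gamma(y),\,D\tau_\gamma(y)^{\top}\xi\big).
\]
The two components are the gradients of $\gamma\cdot p$ in $\xi$ and in $y$. So for local fields and $\xi\ne0$, the Gaussian vector $z_\zeta(\gamma)$ is non-degenerate. By Williamson's theorem there are linear coordinates $z=(z_1,\dots,z_d)$, $z_j\in\R^2$, in which $\omega(z,z')=\sum_j\det(z_j,z_j')$ and the components of $z_\zeta(\gamma)$ are independent with laws $\mathcal N(0,\lambda_j(\zeta)I_2)$, $\lambda_j(\zeta)>0$. We call these coordinates \emph{adapted}.

Consider the operator
\[
H_\zeta=\sum_{j=1}^r\Big(-i\,\tau_j(y)\cdot\nabla_t+\big(D\tau_j(y)^\top\xi\big)\cdot t\Big)^2 .
\]
In adapted coordinates it is a sum of $d$ harmonic oscillators. Its normalized ground state is therefore unique up to a phase and has the form
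\[
G_\zeta(t)=\mathrm{const}\cdot\exp\big(-\tfrac12t^\top Z_\zeta t\big),
\]
where $Z_\zeta$ is complex symmetric, has positive definite real part, and depends continuously on $\zeta$. Its ambiguity function is $e^{-|z|^2/4}$ in adapted coordinates. The matrix $Z_\zeta$ is real when the two components of $z_\zeta(\gamma)$ are uncorrelated. In general its imaginary part is a chirp.

\begin{definition}
The \emph{Gabor filters at} $\zeta=(y,\xi)$, $\xi\neq0$, are the functions $\sqrt2\re(e^{i\phi}T_\zeta G_\zeta)$, $\phi\in\R$.
\end{definition}

\section{Theoretical Results}

From now on, the fields are local and $\sigma$ is rectifying. For $0\le\alpha<1$, let $\cH_\alpha$ be the space of real trigonometric polynomials with frequencies $k\in\Z^d$ satisfying $\alpha N\le|k|\le N$. A neuron is a map $x\mapsto\sigma(\ip wx)$, where $w\in\cH_\alpha$ is a unit vector. Its \emph{invariance loss} is
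\begin{equation}\label{eq:loss}
\cL(w)=\tfrac12\,\E_{x,\gamma}\big(\sigma(\ip wx)-\sigma(\ip w{U_\gamma x})\big)^2=F(1)-\E_\gamma F(\ip w{U_\gamma w}),
\end{equation}
where $x$ is Gaussian white noise. This is a $C^1$ function on the unit sphere of $\cH_\alpha$.

\begin{definition}
A unit vector $w\in\cH_\alpha$ is \emph{$\eps$-critical} if the gradient of $\cL$ on the sphere has norm at most $\eps$ at $w$, and every unit-speed great circle $w_s$ with $w_0=w$ satisfies
\[
\limsup_{s\to0}\,s^{-2}\big(\cL(w_s)+\cL(w_{-s})-2\cL(w)\big)\ge-\eps .
\]
\end{definition}

Local minima are $0$-critical. If $\cL$ is $C^2$, the second condition says that the Hessian is at least $-\eps I$.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$ and $\kappa>0$. For all sufficiently large $N$, every $N^{-d-1}$-critical unit vector in $\cH_\alpha$ lies within $L^2$ distance $\kappa$ of a Gabor filter at some $(y,\xi)$ with $\alpha\le|\xi|\le1$. In particular, this holds for every local minimum of $\cL$.
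\end{theorem}

All proofs are in the Appendix. This one has two parts. If $w$ is spread out in frequency or in position, then reweighting its pieces at random lowers the loss to second order, because $F$ is convex. Hence $w$ is a single wave packet. Next, superposing $w$ with a slightly shifted and modulated copy of itself lowers the loss, unless the envelope is $G_\zeta$.

The tolerance in Theorem \ref{thm:main} is polynomial in $1/N$, which gives a guarantee for training. We use the perturbed Riemannian gradient descent of Criscitiello and Boumal \cite{criscitiello}, which adds a small isotropic perturbation whenever the gradient falls below a threshold.

\begin{corollary}\label{cor:gd}
Suppose that $\sigma$ is ReLU, or that $F\in C^3[-1,1]$. Fix $0<\alpha<1$ and $\kappa>0$, and let $N$ be sufficiently large. For any $0<\delta<1$ and any initialization on the sphere of $\cH_\alpha$, perturbed gradient descent with suitable parameters visits iterates with gradient below its threshold within $O(N^{4d+4}\log^4(N/\delta))$ gradient evaluations. With probability at least $1-\delta$, at least two thirds of these iterates lie within $\kappa$ of a Gabor filter.
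\end{corollary}

\subsection{Layers}

Let $n=\dim\cH_0$. A layer is a tuple $W=(w_1,\dots,w_m)$ of unit vectors in $\cH_0$. For $\eta>0$, its loss is
\[
\cL_\eta(W)=\sum_{i}\cL(w_i)+\frac{\eta n}{2m}\sum_{i\ne j}\ip{w_i}{w_j}^2 .
\]
Up to scaling and an additive constant, the second term is the orthogonality penalty $\|I-\frac nmW^\top W\|_F^2$. We call $W$ \emph{$\delta$-stable} if $\cL_\eta$ cannot be lowered by replacing one $w_i$ with a unit vector at distance at most $\delta$ from it.

\begin{theorem}\label{thm:layer}
Fix $\eta,\delta,\kappa>0$, and let $m=m(N)$ satisfy $m/n\to\infty$. There is $\alpha>0$ such that for all sufficiently large $N$, in every $\delta$-stable layer, at least $(1-\kappa)m$ neurons lie within $\kappa$ of a Gabor filter with $\alpha\le|\xi|\le1$.
\end{theorem}

Global minimizers are $\delta$-stable, and for them we can describe the whole population. Put
\[
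\beta_l=4^{-l}\binom{2l}{l}c_{2l},\qquad J_\infty(\zeta)=\sum_{l\ge1}\beta_l\prod_{j=1}^d\frac1{1+l\lambda_j(\zeta)} .
\]
The filters at $\zeta=(y,\xi)$ and at $\bar\zeta=(y,-\xi)$ coincide, so we count each filter with weight $1/2$ at both points.

\begin{corollary}\label{cor:density}
For global minimizers of $\cL_\eta$ with $m/n\to\infty$, the empirical distribution of the parameters $\zeta$ converges weakly. With respect to the uniform probability measure on $\Omega=\T\times\{|\xi|\le1\}$, the limit has density $\eta^{-1}\max(J_\infty-c,0)$, where the constant $c$ makes the total mass $1$.
\end{corollary}

As $\eta\to\infty$ this density tends uniformly to $1$. The layer is then an evenly sampled Gabor transform, the local counterpart of the Fourier transform obtained in \cite{marchetti}.

\subsection{Examples}

\begin{example}[Activations]
Suppose that $\sigma$ is a linear function plus an even function that is strictly increasing in $|X|$, and that $\E\,\sigma'(X)^2<\infty$. Then $c_2>0$ and $c_3=c_5=\dots=0$, so $F''\ge2c_2$. Hence ReLU, leaky ReLU, softplus, GELU, SiLU, the absolute value and the square are rectifying. At a given $\zeta$ they all produce the same filters.
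\end{example}

\begin{example}[Elastic deformations]
Fix $s_0,s_1>0$ and take the fields $s_0e_l$, $s_1\cos(y_j)e_l$ and $s_1\sin(y_j)e_l$ for $1\le j,l\le d$. They are local, as is every larger family. Here $H_\zeta=-(s_0^2+ds_1^2)\Delta+s_1^2|\xi|^2|t|^2$. With $k=N\xi$, the learned filters are proportional to the periodization of
\[
\exp\Big(-\frac{s_1|k|}{2\sqrt{s_0^2+ds_1^2}}\,|y'-y|^2\Big)\cos\big(k\cdot(y'-y)+\phi\big).
\]
The loss is translation invariant in this example, so localization is a spontaneous breaking of symmetry.
\end{example}

\begin{example}[Global symmetries]
Locality cannot be dropped. If the fields are only $e_1,\dots,e_d$, then $\ip w{U_\gamma w}$ is a convex combination of the functions $\cos(\sqrt h\,k\cdot\gamma)$, weighted by the power spectrum of $w$. Since $F$ is strictly convex, every global minimizer of $\cL$ is a pure sinusoid. The same loss thus gives Fourier features for global symmetries and Gabor filters for local ones.
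\end{example}

\section{Conclusions, Limitations, and Future Work}

We have shown that invariance to deformations suffices to make real-valued neurons learn Gabor filters. For one neuron this holds at every local minimum and is achieved by a gradient method. For an optimal layer it determines the distribution of the filters as well.

The results are asymptotic. They concern smooth Gaussian deformations of size $N^{-1/2}$, and we obtain no rate in $N$. The envelope of a filter of frequency $k$ has width proportional to $|k|^{-1/2}$, whereas that of a wavelet has width proportional to $|k|^{-1}$. We expect rougher deformations to move the exponent towards the latter, but we have not proved this.

Our inputs are white noise. This isolates the effect of invariance, but leaves open how it interacts with natural image statistics. Odd activations such as $\tanh$ are not covered. Corollary \ref{cor:gd} uses exact gradients and treats one neuron. Convergence of gradient descent for a coupled layer, and features beyond the first layer, remain open.

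\appendix

\section{Proofs of Theoretical Results}

The first four subsections collect the tools. The letters $c,C$ denote positive constants independent of $N$. We write $\|\cdot\|_\gamma$ for the $L^2$ norm with respect to the law of $\gamma$, and $O(h^\infty)$ for quantities that decay faster than every power of $h$. We put
\[
f_w(\gamma)=\ip w{U_\gamma w},\qquad J(w)=\E F(f_w),\qquad\text{so that }\cL=F(1)-J .
\]

\subsection{The Second Variation}

For real $w,v$ with $\|w\|=1$, define
\begin{align*}
V(w,v)&=\ip w{Uv}+\ip v{Uw}-2\ip wv f_w,\\
Q(w,v)&=\E\Big[\tfrac12F''(f_w)\,V(w,v)^2+F'(f_w)\big(\ip v{Uv}-\|v\|^2f_w\big)\Big].
\end{align*}
If $|f_w|=1$ then $Uw=\pm w$ and $V=0$, and the first term is read as $0$. Let $w_\pm=(w\pm sv)/\|w\pm sv\|$, with weights $P_\pm=\|w\pm sv\|^2/(2+2s^2\|v\|^2)$. Then $P_++P_-=1$ and
\begin{equation}\label{eq:mix}
\sum_\pm P_\pm\,w_\pm w_\pm^*=\frac{ww^*+s^2vv^*}{1+s^2\|v\|^2},\qquad f_{w_\pm}=f_w\pm sV(w,v)+O(s^2).
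\end{equation}
Expand $F$ at $f_w$, evaluate the linear term by \eqref{eq:mix}, and apply Fatou's lemma to the non-negative remainder. This gives
\begin{equation}\label{eq:fatou}
\liminf_{s\to0}\,s^{-2}\Big(\sum_\pm P_\pm J(w_\pm)-J(w)\Big)\ge Q(w,v).
\end{equation}

\begin{lemma}\label{lem:crit}
If $w\in\cH_\alpha$ is $\eps$-critical, then $|\E F'(f_w)V(w,v)|\le\eps\|v\|$ and $Q(w,v)\le2\eps\|v\|^2$ for all $v\in\cH_\alpha$.
\end{lemma}

\begin{proof}
Let $v^\perp=v-\ip wv w$. The first expression is the derivative of $J$ along $v^\perp$. By \eqref{eq:fatou}, $Q(w,v^\perp)\le\eps\|v^\perp\|^2/2$. Finally, $Q(w,v)=Q(w,v^\perp)+\ip wv\,\E F'(f_w)V(w,v)$.
\end{proof}

\subsection{Wave Packet Estimates}

In this subsection all functions on $\T$ denoted by $v,w$ have spectrum in $|k|\le2N$, and $K$ is a fixed compact subset of $\T\times\{0<|\xi|\le3\}$. Constants may depend on $K$. Put
\[
d\zeta=(2\pi h)^{-d}\,dy\,d\xi,\qquad D(\zeta,\zeta')=1+\dist(\zeta,\zeta')/\sqrt h,\qquad \theta_\zeta(\gamma)=\gamma\cdot p(\zeta)/\sqrt h .
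\]
Since $p$ is linear in $\xi$ and injective, it vanishes only where $\xi=0$. Locality and compactness then give
\begin{equation}\label{eq:bilip}
|p(\zeta)|\ge c,\qquad |p(\zeta)-p(\zeta')|\ge c\dist(\zeta,\zeta')\qquad(\zeta\in K,\ |\xi'|\le3).
\end{equation}

Fix a real even $g\in\cS$ of norm $1$ with compactly supported Fourier transform, and set $\tilde w(\zeta)=\ip{T_\zeta g}w$. By Plancherel's theorem in $\xi$, the map $w\mapsto\tilde w$ is an isometry into $L^2(d\zeta)$, so
\begin{equation}\label{eq:resolution}
w=\int\tilde w(\zeta)\,T_\zeta g\,d\zeta .
\end{equation}
The function $\tilde w$ vanishes unless $\xi$ is within $C\sqrt h$ of $hk$ for some $k$ in the spectrum of $w$. For real $w$, $\tilde w(\bar\zeta)$ is the conjugate of $\tilde w(\zeta)$. Define
\[
\nu_w=|\tilde w|^2d\zeta,\qquad \|w\|_*=\|\tilde w\|_{L^4},\qquad w^\sharp(\zeta)=\int D(\zeta,\zeta')^{-2d-1}|\tilde w(\zeta')|\,d\zeta' .
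\]
The function $\tilde w$ is bounded by $C\|w\|$ and supported on a set of measure $O(h^{-d})$. Therefore
\begin{equation}\label{eq:floor}
c\,h^{d/4}\|w\|\le\|w\|_*\le C\|w\| .
\end{equation}
The overlap $\ip{T_\zeta u}{T_{\zeta'}u'}$ decays faster than every power of $D(\zeta,\zeta')$, uniformly on bounded subsets of $\cS$, and equals $\ip u{u'}+O(h^\infty)$ when $\zeta=\zeta'$. By \eqref{eq:resolution} and Schur's test,
\begin{equation}\label{eq:sharp}
|\ip{T_\zeta u}w|\le|u|_{\cS}\,w^\sharp(\zeta),\qquad\|w^\sharp\|_{L^2}\le C\|w\|,\qquad\|w^\sharp\|_{L^4}\le C\|w\|_* ,
\end{equation}
for a fixed continuous seminorm $|\cdot|_{\cS}$. Also $w^\sharp(\zeta)\le D(\zeta,\zeta')^{2d+1}w^\sharp(\zeta')$.

We say that a family of operators on $\cS$ is $O(\kappa)$ if each seminorm of the output is at most a constant times $\kappa$ times some seminorm of the input.

\begin{lemma}\label{lem:local}
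For $|\xi|\le3$ and $|\gamma|\le2h^{-1/2}$ we have $U_\gamma T_\zeta=e^{i\theta_\zeta(\gamma)}T_\zeta U_{\zeta,\gamma}$. The operators $U_{\zeta,\gamma}$ and their $\gamma$-derivatives are $O(1)$ on $\cS$, with constants polynomial in $|\gamma|$ and uniform in $N$ and $\zeta$. As $N\to\infty$, $U_{\zeta,\gamma}u-\pi(z_\zeta(\gamma))u\to0$ in $\cS$, uniformly in $\zeta$ and for $\gamma,u$ in bounded sets.
\end{lemma}

\begin{proof}
Lift the flow to $\R^d$. Substitution gives
\[
U_{\zeta,\gamma}u(t)=e^{i\psi(t)}u(t+a(t))\det(I+Da(t))^{1/2},
\]
where
\[
a(t)=\frac{\Phi_\gamma(y+\sqrt ht)-y-\sqrt ht}{\sqrt h},\qquad \psi(t)=\frac{\xi\cdot(a(t)-\tau_\gamma(y))}{\sqrt h}.
\]
The flow depends smoothly on $\sqrt h\gamma$, which stays in a compact set. So $|a|\le C|\gamma|$, all derivatives of $a$ in $(t,\gamma)$ are bounded, and the determinant is bounded below. Moreover, $h\psi$ is a smooth function of $(\sqrt ht,\sqrt h\gamma)$ with bounded derivatives that vanishes to second order at the origin. Hence the first derivatives of $\psi$ grow at most linearly, and the higher ones are bounded. This proves the bounds. By Taylor's formula,
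\[
a(t)\to\tau_\gamma(y),\qquad\psi(t)\to\xi\cdot D\tau_\gamma(y)\big(t+\tfrac12\tau_\gamma(y)\big)
\]
locally uniformly. On bounded subsets of $\cS$, locally uniform convergence implies convergence in $\cS$.
\end{proof}

For a delocalized neuron, $\|f_w\|_\gamma^2$ can be as small as a constant times $h^d$. We therefore need estimates whose errors are relative to $\|w\|_*$.

\begin{lemma}\label{lem:bilinear}
\emph{(a)} If $\tilde w$ is supported in $K$, then $\|\ip v{Uw}\|_\gamma\le C\|v\|_*\|w\|_*$ and $\E\ip v{Uw}=O(h^\infty)\|v\|\|w\|$.

\emph{(b)} For each $\eps>0$ there is $C_\eps$ such that, for large $N$ and all $v,w$,
\[
\big\|\re(\overline{\tilde v}\,\tilde w)\big\|_{L^2(K)}\le C_\eps\,\|\ip v{Uw}+\ip w{Uv}\|_\gamma+\eps\|v\|_*\|w\|_* .
\]
\end{lemma}

\begin{proof}
(a) Cut the Gaussian density off smoothly between $|\gamma|=h^{-1/2}$ and $2h^{-1/2}$. The error is $O(h^\infty)\|v\|\|w\|$, which is acceptable by \eqref{eq:floor}. By \eqref{eq:resolution},
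\[
\ip v{U_\gamma w}=\int_Ke^{i\theta_\zeta(\gamma)}\ip v{T_\zeta U_{\zeta,\gamma}g}\,\tilde w(\zeta)\,d\zeta .
\]
The inner product under the integral and its $\gamma$-derivatives are bounded by $v^\sharp(\zeta)$ times polynomials in $|\gamma|$. Integrating by parts in $\gamma$ with the first inequality of \eqref{eq:bilip} bounds the mean. Expanding the square and integrating by parts with the second inequality gives
\[
\|\ip v{Uw}\|_\gamma^2\le C\iint D(\zeta,\zeta')^{-2d-1}(v^\sharp|\tilde w|)(\zeta)\,(v^\sharp|\tilde w|)(\zeta')\,d\zeta\,d\zeta'\le C\|v\|_*^2\|w\|_*^2 ,
\]
up to the cutoff error.

(b) We recover $\overline{\tilde v}\tilde w$ from the function $\gamma\mapsto\ip v{U_\gamma w}$. By Moyal's identity, $gg^*=(2\pi)^{-d}\int\overline{A_g(z)}\pi(z)\,dz$. Let $E_L$ be this integral with a smooth cutoff at $|z|\sim L$. As $L\to\infty$, $E_L\to gg^*$ uniformly on bounded subsets of $\cS$. The linear maps $z_\zeta\colon\R^r\to\R^{2d}$ are uniformly surjective for $\zeta\in K$. Multiplying by a normalized bump on their kernels, we can write $E_L=\int\psi_\zeta(\gamma)\pi(z_\zeta(\gamma))\,d\gamma$. The functions $\psi_\zeta$ are bounded in $\cS(\R^r)$ uniformly in $\zeta$ and $L$, and are supported in a ball depending only on $L$. Put
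\[
B_\zeta=\int\psi_\zeta(\gamma)e^{-i\theta_\zeta(\gamma)}U_\gamma\,d\gamma-(T_\zeta g)(T_\zeta g)^* .
\]
We claim that for any $\eps'>0$, a suitable $L$ and large $N$,
\begin{equation}\label{eq:claim}
|\ip v{B_\zeta T_{\zeta'}g}|\le\eps'D(\zeta,\zeta')^{-2d-1}v^\sharp(\zeta')\qquad(\zeta\in K,\ |\xi'|\le3).
\end{equation}
Each of the two terms of $B_\zeta$ contributes at most $CD^{-2d-2}v^\sharp(\zeta')$, with $C$ independent of $L$. For the first term, apply Lemma \ref{lem:local} at $\zeta'$ and integrate by parts using \eqref{eq:bilip}. For the second, use the decay of overlaps. This proves \eqref{eq:claim} when $D\ge C/\eps'$. Otherwise $T_{\zeta'}g=T_\zeta u$ with $u$ in a bounded subset of $\cS$, and Lemma \ref{lem:local} at $\zeta$ gives $B_\zeta T_\zeta u=T_\zeta((E_L-gg^*)u+o(1))$. Now \eqref{eq:claim} follows from \eqref{eq:sharp} by taking $L$, and then $N$, large.

By \eqref{eq:resolution}, \eqref{eq:claim} and Schur's test, $\zeta\mapsto\ip v{B_\zeta w}$ has $L^2(K)$ norm at most $C\eps'\|v\|_*\|w\|_*$. The same holds with $v$ and $w$ exchanged. Up to this error, $2\re(\overline{\tilde v}\tilde w)(\zeta)$ equals
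\[
\int\psi_\zeta e^{-i\theta_\zeta}\big(\ip v{U_\gamma w}+\ip w{U_\gamma v}\big)\,d\gamma .
\]
The Gram kernel of the functions $\psi_\zeta e^{-i\theta_\zeta}$ is $O(D^{-2d-1})$, again by \eqref{eq:bilip}. By Schur's test, the $L^2(K)$ norm of the last display is at most $C$ times the Lebesgue $L^2$ norm of the bracket on the supporting ball. The Gaussian density is bounded below on that ball.
\end{proof}

\paragraph{Test operators.}
Let $0<\kappa\le1$, $|s|\le\kappa$, and let $k\in\Z^d$ satisfy $\sqrt h|k|\le\kappa$. Let $\phi$ be uniform on $\R/2\pi\Z$, and write $\Xi=-ih\nabla$. Let $\chi\colon\R^d\to[0,1]$ be smooth and supported in a closed ball not containing $0$. We use three types of real operators, each with an associated function $\mu$:
\[
\begin{array}{lll}
\text{(I)}&M=\cos(\phi+s\,\Xi_j\Xi_{j'}/\sqrt h),&\mu=e^{is\xi_j\xi_{j'}/\sqrt h};\\[2pt]
\text{(II)}&M=\cos(\phi+k\cdot y),&\mu=e^{ik\cdot y};\\[2pt]
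\text{(III)}&M=e^{i(\phi+k\cdot y)}\chi(\Xi)+e^{-i(\phi+k\cdot y)}\chi(-\Xi),&\mu=e^{ik\cdot y}(\chi(\xi)+\chi(-\xi)).
\end{array}
\]
Here $1\le j,j'\le d$. We call a quantity depending on a test \emph{negligible} if $\lim_{\kappa\to0}\limsup_{N\to\infty}\sup_{s,k}$ of its absolute value is $0$.

\begin{lemma}\label{lem:tests}
Let $w\in\cH_0$ be a unit vector and $M$ a test operator. For $N$ large in terms of $\kappa$, $\chi$ and $\eps$:

\emph{(a)} If $\tilde w$ is supported in $K$, then $\ip{Mw}{[U,M]w}$ has $\|\cdot\|_\gamma$ norm at most $C\kappa\|w\|_*^2$ and mean $O(h^\infty)$.

\emph{(b)} $\big\|(\mu-\nu_w(\mu))\,|\tilde w|^2\big\|_{L^2(K)}\le C_\eps\big(\E_\phi\|V(w,Mw)\|_\gamma^2\big)^{1/2}+C(\eps+\kappa)\|w\|_*^2$.
\end{lemma}

\begin{proof}
Let $M(\zeta)$ be the number obtained by replacing $\Xi$ with $\xi$. On the envelope of a packet at $\zeta$, position acts as $y+\sqrt ht$ and $\Xi$ acts as $\xi-i\sqrt h\nabla_t$. Hence $MT_\zeta=T_\zeta(M(\zeta)+R_\zeta)$ with $R_\zeta=O(\kappa)+O_\chi(\sqrt h)$, and likewise for $M^*$ with $\overline{M(\zeta)}$. By \eqref{eq:sharp},
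\begin{equation}\label{eq:symbol}
\widetilde{Mw}=M(\zeta)\tilde w+O(\kappa)w^\sharp .
\end{equation}
In particular $\|Mw\|_*\le C\|w\|_*$. We also have $[U_\gamma,M]T_\zeta g=e^{i\theta_\zeta}T_\zeta[U_{\zeta,\gamma},R_\zeta]g$, so the proof of Lemma \ref{lem:bilinear}(a) gives (a).

For (b), note that $\re M(\zeta)=\re(e^{i\phi}\mu)$. By \eqref{eq:symbol}, $\ip w{Mw}=\re(e^{i\phi}\nu_w(\mu))+O(\kappa)$. For $v=Mw-\ip w{Mw}w$ we obtain
\[
\re(\overline{\tilde v}\tilde w)=\re\big(e^{i\phi}(\mu-\nu_w(\mu))\big)|\tilde w|^2+O(\kappa)w^\sharp|\tilde w| .
\]
Moreover $\ip v{Uw}+\ip w{Uv}=V(w,Mw)$. Apply Lemma \ref{lem:bilinear}(b) and take the quadratic mean over $\phi$.
\end{proof}

\begin{lemma}\label{lem:levy}
Let $\zeta,\zeta'$ be random points depending on $N$, with $1/|\xi|$ tight. If $\E|\mu(\zeta)-\mu(\zeta')|^2$ is negligible for type \emph{(I)}, then $\min_\pm|\xi\pm\xi'|/\sqrt h$ is tight. If it is negligible for type \emph{(II)}, then $\dist(y,y')/\sqrt h$ is tight.
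\end{lemma}

\begin{proof}
Averaging over $|s|\le\kappa$, as in L\'evy's continuity theorem, shows that $(\xi\xi^\top-\xi'\xi'^\top)/\sqrt h$ is tight. We conclude by $\|\xi\xi^\top-\xi'\xi'^\top\|\ge c|\xi|\min_\pm|\xi\pm\xi'|$. For type (II), average over $k=le_j$ with $|l|\le\kappa/\sqrt h$. The mean of $e^{il(y_j-y_j')}$ has modulus at most $C\sqrt h/(\kappa\dist(y_j,y_j'))$, which gives the claim.
\end{proof}

\subsection{Profiles}\label{sec:profiles}

Let $\zeta_N\to\zeta$ with $\xi\neq0$. For $u\in\cS$ we have $\|\sqrt2\re T_{\zeta_N}u\|\to\|u\|$, since packets at $\zeta_N$ and $\bar\zeta_N$ are asymptotically orthogonal. We say that real vectors $w_N$ have \emph{profile} $u\in L^2(\R^d)$ at $\zeta_N$ if
\[
\limsup_N\|w_N-\sqrt2\re T_{\zeta_N}u'\|\le\|u-u'\|\qquad\text{for all }u'\in\cS .
\]
We say that they have profile $e^{i\phi_N}u$ if this holds with $e^{i\phi_N}T_{\zeta_N}$ in place of $T_{\zeta_N}$.

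\begin{lemma}\label{lem:profile}
Let $w_N$ be real unit vectors. If $\dist(\cdot,\{\zeta_N,\bar\zeta_N\})/\sqrt h$ is tight under $\nu_{w_N}$, then a subsequence has a profile of norm $1$.
\end{lemma}

\begin{proof}
Restrict the integral \eqref{eq:resolution} to the ball of radius $L\sqrt h$ around $\zeta_N$, and write the result as $T_{\zeta_N}u_{N,L}/\sqrt2$. For fixed $L$, the functions $u_{N,L}$ lie in a bounded, hence precompact, subset of $\cS$. Let $t_{N,L}$ be the $\nu_{w_N}$-mass outside this ball and its mirror image. For large $N$,
\[
\|w_N-\sqrt2\re T_{\zeta_N}u_{N,L}\|^2\le t_{N,L}.
\]
Along a subsequence, $u_{N,L}\to u_L$ and $t_{N,L}\to t_L$ for all integers $L$. Tightness gives $t_L\to0$. So $(u_L)$ is Cauchy in $L^2$, and its limit is a profile of norm $1$.
\end{proof}

We next compute the limit of $Q$. Let $z=z_\zeta(\gamma)$. For a unit vector $u$ with $A=A_u$ and for $z'\in\R^{2d}$, put
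\begin{align*}
V_\pm&=e^{i\omega(z,z')/2}A(z\pm z')-A(z)A(\pm z'),\\
\cQ_\zeta(u,z')&=\sum_{l\ge1}l\beta_l\,\E_z\Big[|A(z)|^{2l-2}\big(|V_+|^2+|V_-|^2-\omega(z,z')^2|A(z)|^2\big)\Big].
\end{align*}
Since $\sigma$ is rectifying, $\beta_1>0$ and $\sum l\beta_l<\infty$. In particular $\cQ_\zeta(u,z')\ge-C|z'|^2$, uniformly for $|\xi|\le3$.

\begin{lemma}\label{lem:limit}
Let the unit vectors $w_N$ have profile $u$ at $\zeta_N$. Then $J(w_N)\to\sum_l\beta_l\E|A(z)|^{2l}$.

Let moreover $z'$, $\phi_N$ and $v_N$ be random and independent of $\gamma$. Suppose that $\phi_N$ is asymptotically uniform and independent of $z'$, that $\|v_N\|\le1$, and that $v_N$ almost surely has profile $e^{i\phi_N}\pi(z')u$. Then $\liminf_N\E\,Q(w_N,v_N)\ge\E\,\cQ_\zeta(u,z')$.
\end{lemma}

\begin{proof}
If $v_N,v_N'$ have profiles $u_1,u_2$, Lemma \ref{lem:local} gives, for each $\gamma$,
\[
\ip{v_N}{U_\gamma v_N'}=\re\big(e^{i\theta_{\zeta_N}(\gamma)}\ip{u_1}{\pi(z)u_2}\big)+o(1).
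\]
Since $p(\zeta)\ne0$, the Riemann--Lebesgue lemma shows that $\theta_{\zeta_N}(\gamma)$ is asymptotically uniform modulo $2\pi$ and independent of $\gamma$. So the triple $\big(f_{w_N},\,V(w_N,v_N),\,\ip{v_N}{Uv_N}\big)$ converges in law to the real part of
\[
e^{i\theta}\big(A,\ Y,\ e^{i\omega(z,z')}A\big),\qquad A=A(z),\quad Y=e^{i\phi}V_++e^{-i\phi}V_- ,
\]
where $\theta$ and $\phi$ are uniform and $\theta,\phi,z,z'$ are independent. The function $\Psi(A)=\E_\theta F(\re e^{i\theta}A)$ equals $\sum_l\beta_l|A|^{2l}$. This proves the first claim.

The integrand of $Q$ is bounded below and lower semicontinuous, and $\|v_N\|\to1$. Also $|A(z)|<1$ for $z\ne0$, because $\pi(z)$ has no eigenvectors. The portmanteau theorem therefore bounds $\liminf\E Q$ from below by
\[
\E\Big[\tfrac12D^2\Psi(A)[Y,Y]+D\Psi(A)[(e^{i\omega}-1)A]\Big].
\]
For the function $|A|^{2l}$, the first term is at least $l|A|^{2l-2}|Y|^2$. The second equals $2l|A|^{2l}(\cos\omega-1)$, which is at least $-l|A|^{2l}\omega^2$. Finally, $\E_\phi|Y|^2=|V_+|^2+|V_-|^2$.
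\end{proof}

\subsection{Rigidity of the Gaussian}

Fix $\zeta$ with $\xi\ne0$ and use adapted coordinates. Write $\nabla_j$ for the gradient in $z_j\in\R^2$. The next inequality has the same extremizer for every $l$, which is why the learned filter does not depend on the activation.

\begin{lemma}\label{lem:key}
Let $A$ be the ambiguity function of a unit vector $u$, and suppose that its weak gradient satisfies $\E|\nabla A(z)|^2<\infty$. For $l\ge1$, put $B=A^l$ and $Y=\nabla_jB+\frac l2z_jB$. Then
\[
\E\Big(|\nabla_jB|^2-\frac{l^2}4|z_j|^2|B|^2\Big)\ge\frac{\E|Y|^2}{1+l\lambda_j}.
\]
\end{lemma}

\begin{proof}
Let $I=\re\E(\bar B\,z_j\cdot Y)$. The left side equals $\E|Y|^2-lI$, so it suffices to show
\begin{equation}\label{eq:I}
(l+\lambda_j^{-1})\,I\le\E|Y|^2 .
\end{equation}
We have $B(z)=\ip\psi{\pi_l(z)\psi}$, where $\psi=u^{\otimes l}$ and $\pi_l=\pi^{\otimes l}$. Assume first that $z\mapsto\pi(z)u$ is smooth. Write $z_j=(s,s')$, and let $iX$ and $iX'$ be the generators of $\pi_l$ in these two directions. Put $D_1=\partial_s+ls/2$ and $D_2=\partial_{s'}+ls'/2$. Differentiating $\pi_l(z)\pi_l(z')=e^{il\omega(z,z')/2}\pi_l(z+z')$ gives
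\[
i\,\pi_l(z)(X-iX')=(D_1-iD_2)\pi_l(z),\qquad i\,(X+iX')\pi_l(z)=(D_1+iD_2)\pi_l(z).
\]
With $\psi'=(X-iX')\psi$, it follows that
\[
B'(z):=\ip{\psi'}{\pi_l(z)\psi'}=-(D_1^2+D_2^2)B=-\big(\nabla_j+\tfrac l2z_j\big)\cdot Y .
\]
The product $\bar BB'$ is a diagonal matrix coefficient of $\bar\pi_l\otimes\pi_l$. The phases cancel in this tensor product, so it is a unitary representation of $\R^{2d}$, and $\bar BB'$ is positive definite. Let $\chi\in C_c^\infty$ be real, even and positive definite. By Bochner's theorem and integration by parts,
\begin{equation}\label{eq:pd}
0\le\int\chi\bar BB'\,dz=\int\Big(\chi|Y|^2+\re\big(\bar B\,(\nabla_j\chi-lz_j\chi)\cdot Y\big)\Big)dz .
\end{equation}
This did not use $\|u\|=1$. For general $u$, apply it to the smooth vectors $\int\vartheta(z')\pi(z')u\,dz'$, where $\vartheta\in C_c^\infty$ runs through an approximate identity. Their ambiguity functions are
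\[
\iint\vartheta(z')\vartheta(z'')\,e^{i(\omega(z,z'+z'')-\omega(z',z''))/2}A(z+z''-z')\,dz'dz'' .
\]
These converge to $A$ locally uniformly and in $H^1_{\rm loc}$, so the right side of \eqref{eq:pd} is non-negative for $u$ too.

Finally, let $\chi$ be the density of $z$ times $\chi_0(\eps z)$, where $\chi_0\in C_c^\infty$ is even and positive definite with $\chi_0(0)=1$. As $\eps\to0$, dominated convergence gives \eqref{eq:I}.
\end{proof}

We will test only half of the directions $z'$, since the others may be unavailable at the edge of the frequency band.

\begin{proposition}\label{prop:rigid}
Let $u$ be a unit vector, $z'$ an independent copy of $z$, and $\mathfrak h\subset\R^{2d}$ an open half-space bounded by a hyperplane through $0$. Then
\[
\liminf_{\eps\to0^+}\ \eps^{-2}\,\E\big[1_{\mathfrak h}(z')\,\cQ_\zeta(u,\eps z')\big]\ge0 .
\]
The inequality is strict unless $u=e^{i\phi}\pi(z_0)G_\zeta$ for some $\phi$ and $z_0$.
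\end{proposition}

\begin{proof}
We may assume that the lower limit $\Lambda$ is finite, and we take a sequence $\eps\to0$ that attains it. Since $\beta_1>0$, the functions $V_\pm(z,\eps z')/\eps$ are bounded in the Gaussian $L^2$ space on $\R^{2d}\times\mathfrak h$. We may assume that they converge weakly. With $\varphi_\eps(z')=(A(\eps z')-1)/\eps$,
\[
\frac{V_\pm(z,\eps z')}\eps=\frac{e^{i\eps\omega(z,z')/2}A(z\pm\eps z')-A(z)}{\eps}-A(z)\,\varphi_\eps(\pm z').
\]
As a distribution in $z$, the first term converges to $\pm z'\cdot\nabla A+\frac i2\omega A$, and its pairing with a fixed test function is $O(|z'|)$. Pairing with a test function that is not orthogonal to $A$ shows that $\varphi_\eps$ converges weakly on $\mathfrak h$ to some $\varphi$. Since $\varphi_\eps(-z')=\overline{\varphi_\eps(z')}$, the two weak limits are
\[
z'\cdot\nabla A+\tfrac i2\omega A-\varphi A,\qquad-z'\cdot\nabla A+\tfrac i2\omega A-\bar\varphi A .
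\]
In particular $\E|\nabla A|^2<\infty$. The sum of their squared moduli is
\[
2\,|z'\cdot\nabla A-iA\im\varphi|^2+2|A|^2\big(\tfrac14\omega^2+(\re\varphi)^2\big).
\]
Drop $(\re\varphi)^2$ and extend $\im\varphi$ to an odd function on $\R^{2d}$. Weak lower semicontinuity gives
\[
\Lambda\ge\sum_ll\beta_l\,\E_{z,z'}\Big[|A|^{2l-2}\big(|z'\cdot\nabla A-iA\im\varphi|^2-\tfrac14\omega^2|A|^2\big)\Big].
\]
The right side does not increase if we replace $\im\varphi$ by its orthogonal projection $e\cdot z'$ onto the linear functions of $z'$. The function $A_0=e^{-ie\cdot z}A$ is the ambiguity function of a Weyl translate of $u$, and $\nabla A_0=e^{-ie\cdot z}(\nabla A-ieA)$. Averaging over $z'$ and applying Lemma \ref{lem:key} to each $l$,
\begin{align*}
\Lambda&\ge\sum_{l,j}\frac{\beta_l\lambda_j}l\,\E\Big(|\nabla_jA_0^l|^2-\frac{l^2}4|z_j|^2|A_0^l|^2\Big)\\
&\ge\sum_j\frac{\beta_1\lambda_j}{1+\lambda_j}\,\E\big|\nabla_jA_0+\tfrac12z_jA_0\big|^2\ \ge\ 0 .
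\end{align*}
If $\Lambda=0$, then $A_0=e^{-|z|^2/4}$, which is the ambiguity function of $G_\zeta$.
\end{proof}

Up to a phase, $T_{\zeta_N}\pi(z_0)=T_{\zeta_N'}$ with $\zeta'_N=\zeta_N+O(\sqrt h)$. Since $G_\zeta$ is continuous in $\zeta$, a sequence with profile $e^{i\phi}\pi(z_0)G_\zeta$ is at distance $o(1)$ from a Gabor filter at $\zeta_N'$.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $w=w_N$ be $h^{d+1}$-critical along a sequence $N\to\infty$. It suffices to find a subsequence that approaches Gabor filters as stated. Take $K=\T\times\{\alpha/2\le|\xi|\le3\}$, which contains the support of $\tilde w$. Besides $\nu=\nu_w$, we use the probability measure $\nu'=|\tilde w|^4d\zeta/\|w\|_*^4$.

\emph{Step 1: a relative estimate.} Let $M$ be a test operator such that $M$ and $M^*M$ preserve $\cH_\alpha$. With $v=M^*Mw$,
\[
\ip{Mw}{UMw}-\|Mw\|^2f_w=\ip{Mw}{[U,M]w}+\big(\ip v{Uw}-\ip vwf_w\big).
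\]
Multiply by $F'(f_w)$ and take expectations. By the symmetry $\gamma\mapsto-\gamma$, the last bracket contributes $\frac12\E F'(f_w)V(w,v)$, which is $O(h^{d+1})$ by Lemma \ref{lem:crit}. Since $|F'(\rho)-c_1|\le C|\rho|$, Lemmas \ref{lem:bilinear}(a) and \ref{lem:tests}(a) bound the contribution of the commutator by $C\kappa\|w\|_*^4+O(h^\infty)$. We also have $Q(w,Mw)\le Ch^{d+1}$, and $h^{d+1}=o(\|w\|_*^4)$ by \eqref{eq:floor}. As $F''\ge c$, we conclude that
\[
\|V(w,Mw)\|_\gamma^2\le(C\kappa+o(1))\|w\|_*^4 .
\]
Apply Lemma \ref{lem:tests}(b), and let $N\to\infty$, $\kappa\to0$, $\eps\to0$ in this order. It follows that
\begin{equation}\label{eq:negl}
\int|\mu-\nu(\mu)|^2\,d\nu'\quad\text{is negligible for such tests.}
\end{equation}

\emph{Step 2: frequency.} Tests of type (I) preserve $\cH_\alpha$ and have $|\mu|=1$. By \eqref{eq:negl}, $1-|\nu(\mu)|$ is negligible. Hence so is $\E|\mu(\zeta)-\mu(\zeta')|^2$ for independent $\zeta\sim\nu$ and $\zeta'\sim\nu'$. By Lemma \ref{lem:levy} and Fubini's theorem, there are $\xi_N$ such that $\min_\pm|\xi\pm\xi_N|/\sqrt h$ is tight under both $\nu$ and $\nu'$. We may assume $\xi_N\to\xi_0$, where $\alpha\le|\xi_0|\le1$.

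\emph{Step 3: position.} Let $e=-\xi_0$ if $|\xi_0|=1$, and $e=\xi_0/|\xi_0|$ otherwise. This direction points into the band. Fix $0<c_0<1$, and choose $\chi$ equal to $1$ near $\xi_0$ with sufficiently small support. Suppose that $k\cdot e\ge c_0|k|$ and $|k|=O(\sqrt N)$. If $k'$ lies in the band and $hk'\in\operatorname{supp}\chi$, then $k'+k$ lies in the band for large $N$, as one sees by expanding $|k'+k|^2$. So the operator $M$ of type (III) preserves $\cH_\alpha$, and so does $M^*M=\chi(\Xi)^2+\chi(-\Xi)^2$.

By Step 2, $\mu=e^{ik\cdot y}$ outside a set of mass $o(1)$ for both $\nu$ and $\nu'$. Thus \eqref{eq:negl} shows that $1-|\nu(e^{ik\cdot y})|$ is negligible for $k$ in the cone $k\cdot e\ge c_0|k|$. Equivalently, $\|e^{ik\cdot(y-y')}-1\|_{L^2(\nu\otimes\nu)}$ is negligible there. This quantity is even and subadditive in $k$, and every lattice vector $k$ is a difference of two lattice vectors of the cone of length $O(1+|k|)$. So it is negligible for all $k$. By Lemmas \ref{lem:levy} and \ref{lem:profile}, a subsequence of $w_N$ has a profile $u$ of norm $1$ at points $\zeta_N\to\zeta=(y_0,\xi_0)$.

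\emph{Step 4: envelope.} Fix $z'=(a,b)$ with $b\cdot e>0$. Let $k$ be a lattice point nearest to $b/\sqrt h$. Choose $\chi$ as in Step 3 with $c_0<b\cdot e/|b|$, and define $M$ by the formula of type (III). The vector $v_N=M\big(w_N(\cdot+\sqrt ha)\big)$ lies in $\cH_\alpha$ and has norm at most $1$. Its profile is $e^{i\phi_N}\pi(z')u$, where $\phi_N$ is uniform. Lemmas \ref{lem:crit} and \ref{lem:limit} give $\cQ_\zeta(u,z')\le0$.

This holds on a whole half-space of vectors $z'$. By Proposition \ref{prop:rigid}, $w_N$ is at distance $o(1)$ from a Gabor filter with frequency $\xi'_N\to\xi_0$. For large $N$ we have $\alpha\le|\xi_N'|\le1$. Otherwise at least $1/2-o(1)$ of the energy of the filter would lie outside $\cH_\alpha$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gd}}

\begin{proof}
We use the following form of \cite[Theorem 3.4]{criscitiello}. Consider a bounded function on an $n$-dimensional sphere whose pullbacks by $v\mapsto(w+v)/\|w+v\|$ have $C$-Lipschitz gradients and Hessians on the unit balls of the tangent spaces. For small $\eps$, perturbed gradient descent visits iterates with gradient norm at most $\eps$ within $O(\eps^{-2}\log^4(n/\eps\delta))$ gradient evaluations. With probability at least $1-\delta$, at least two thirds of them have Hessian at least $-\sqrt{C\eps}\,I$. The implied constant depends only on $C$ and the bound on the function.

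If $F\in C^3[-1,1]$, the hypothesis holds for $\cL$ with some $C\ge1$ independent of $N$, because $\|U\|=1$. For ReLU, $F''(\rho)=1/(2\pi\sqrt{1-\rho^2})$, so
\[
F=F_1+(1-\rho)^{3/2}F_2+(1+\rho)^{3/2}F_3
\]
with $F_1,F_2,F_3$ smooth on $[-1,1]$. On the sphere, $1\mp f_w=\|w\mp Uw\|^2/2$. The function $\|\cdot\|^3$ has a Lipschitz Hessian with a constant independent of the dimension, so the hypothesis holds again. Take $\eps=N^{-2d-2}/C$ and apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:layer}}

\begin{proof}
We may assume $\delta\le1$. Take $\delta$-stable layers along a sequence $N\to\infty$, and let $w=w_i$ for a uniformly random index $i$. Put $S=\E\,ww^*$ and $q(v)=\eta n\ip v{Sv}$. Let $\Pi$ be the projection onto $\cH_0$. If neuron $i$ is replaced by $v$, the loss equals
\[
-J(v)+q(v)-\frac{\eta n}m\ip{w_i}v^2
\]
up to a constant. Since $n/m\to0$, stability together with \eqref{eq:mix} and \eqref{eq:fatou} gives
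\begin{equation}\label{eq:layerQ}
Q(w,v)\le q(v)-\|v\|^2q(w)+o(1)\|v\|^2\qquad(v\in\cH_0),
\end{equation}
uniformly in $i$.

\emph{Step 1: the layer does not collapse.} As $\tr S=1$, some unit vector $v\in\cH_0$ has $q(v)\le\eta$. Since $Q(w,v)\ge-C$, we get $q(w_i)\le C$ for all $i$. Averaging gives $n\tr S^2\le C$. Hence every orthogonal projection $\Pi'$ satisfies
\begin{equation}\label{eq:rank}
\E\|\Pi'w\|^2=\tr(S\Pi')\le C\sqrt{\operatorname{rank}\Pi'/n}.
\end{equation}
In particular, the mean energy of $w$ at frequencies outside $\alpha N\le|k|\le(1-\alpha)N$ is at most $C\sqrt\alpha+o(1)$.

\emph{Step 2: $1/\|f_w\|_\gamma$ is tight.} Suppose not. Then along a subsequence there is a set $I$ of at least $cm$ indices on which $\|f_{w_i}\|_\gamma\to0$ uniformly. Put $F_0(\rho)=F(\rho)-c_1\rho$, so that $c\rho^2\le F_0(\rho)\le C\rho^2$. Consider the quadratic form $q_0(v)=q(v)-c_1\E f_v$ on $\cH_0$.

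For a unit vector $v$ and $s=\delta/2$, the vectors $w_\pm$ are within $\delta$ of $w$. Stability, \eqref{eq:mix} and Jensen's inequality give
\[
\E_\gamma F_0\Big(\frac{f_w+s^2f_v}{1+s^2}\Big)-\E_\gamma F_0(f_w)\le\frac{s^2}{1+s^2}\big(q_0(v)-q_0(w)\big)+o(1).
\]
So there are $\eps_N\to0^+$ such that
\begin{equation}\label{eq:dead}
c\,\|f_v\|_\gamma^2\le q_0(v)-q_0(w_i)+\eps_N\qquad(i\in I,\ \|v\|=1).
\end{equation}
Let $e_0$ be the least eigenvalue of $q_0$, and let $\Pi'$ be its spectral projection for $[e_0,e_0+\sqrt{\eps_N}]$. By \eqref{eq:dead}, $q_0(w_i)\le e_0+\eps_N$, so $\|\Pi'w_i\|^2\ge1-\sqrt{\eps_N}$ for $i\in I$. By \eqref{eq:rank} and \eqref{eq:resolution},
\[
cn\le\operatorname{rank}\Pi'=\int_{|\xi|\le2}\|\Pi'T_\zeta g\|^2\,d\zeta .
\]
The region $|\xi|\le\alpha$ has measure $O(\alpha^dn)$. Thus there are $\zeta$ with $c\le|\xi|\le2$ and a real unit vector $v$ in the range of $\Pi'$ with $|\tilde v(\zeta)|\ge c$. The function $|\tilde v|$ is Lipschitz with constant $C/\sqrt h$. Hence $\|\tilde v\|_{L^4(K)}\ge c$ for a fixed $K$, and Lemma \ref{lem:bilinear}(b) gives $\|f_v\|_\gamma\ge c$. But the right side of \eqref{eq:dead} is at most $\sqrt{\eps_N}+\eps_N$, a contradiction.

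\emph{Step 3: the penalty does not resist random tests.} Let $M$ be a bounded random real operator, independent of $i$, with $\E M^*M=\E MM^*=I$. By the Cauchy--Schwarz inequality,
\[
\E\tr(SMSM^*)\le\tfrac12\E\big(\|SM\|_F^2+\|MS\|_F^2\big)=\tr S^2 .
\]
This says that $\E\,q(\Pi Mw)\le\E\,q(w)$. We average \eqref{eq:layerQ}, using $q(w)\le C$ and $\E_M\|Mw\|^2=1$, and obtain
\begin{equation}\label{eq:avg}
\E\,Q(w,\Pi Mw)\le C\,\E\|(I-\Pi)Mw\|^2+o(1).
\end{equation}

\emph{Step 4: localization.} Let $M$ be $\sqrt2$ times a test of type (I) or (II). It is symmetric and $\E_\phi M^2=I$. It moves frequencies by at most $\sqrt N$, so $\E\|(I-\Pi)Mw\|^2\to0$ by Step 1. Moreover,
\[
\E_\phi\big(\ip{Mw}{UMw}-\|Mw\|^2f_w\big)=\E_\phi\ip{Mw}{[U,M]w}.
\]
Let $w'=\chi_\alpha(\Xi)w$, where $\chi_\alpha$ is a smooth even cutoff that vanishes for $|\xi|\le\alpha$ and equals $1$ for $|\xi|\ge2\alpha$. By Step 1, $\limsup_N\E\|w-w'\|^2\to0$ as $\alpha\to0$. Applying Lemma \ref{lem:tests}(a) to $w'$ therefore shows that $\E\|\ip{Mw}{[U,M]w}\|_\gamma$ is negligible. Since $F'$ is bounded and $F''\ge c$, \eqref{eq:avg} implies that $\E\|V(w,Mw)\|_\gamma^2$ is negligible. By Lemma \ref{lem:tests}(b), so is
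\[
\E\Big[(1-|\nu_w(\mu)|)\,\|\tilde w\|_{L^4(K)}^2\Big]\qquad\text{for each fixed }K.
\]

By Step 2, for small $\alpha$ we have $\|f_{w'}\|_\gamma\ge c$ with probability as close to $1$ as we wish. On this event, Lemma \ref{lem:bilinear}(a) gives $\|w'\|_*\ge c$. As in \eqref{eq:symbol}, $\widetilde{w'}=\chi_\alpha\tilde w+O(\sqrt h)w^\sharp$. So $\|\tilde w\|_{L^4(K)}\ge c$ for $K=\T\times\{\alpha\le|\xi|\le3\}$. It follows that $\E(1-|\nu_w(\mu)|)$ is negligible.

Given $w$, draw $\zeta_N$ and $\zeta'$ independently from $\nu_w$. By Lemma \ref{lem:levy}, $\dist(\zeta',\{\zeta_N,\bar\zeta_N\})/\sqrt h$ is tight. The array $\big(\zeta_N,(u_{N,L},t_{N,L})_{L\in\mathbb N}\big)$ from the proof of Lemma \ref{lem:profile} takes values in a compact metrizable space. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and couple the random neurons so that this array converges almost surely. The limits $t_L$ decrease to $0$ by tightness, and the limit $\zeta$ has $0<|\xi|<1$ by Step 1. So $w$ almost surely has a profile $u$ of norm $1$.

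\emph{Step 5: envelope.} Apply \eqref{eq:avg} to $M=U_{\eps\gamma'}$, where $\gamma'$ is an independent copy of $\gamma$. By Lemma \ref{lem:local}, $Mw$ has profile $e^{i\phi_N}\pi(\eps z')u$, with $z'=z_\zeta(\gamma')$ and $\phi_N=\theta_{\zeta_N}(\eps\gamma')$. As before, $\phi_N$ is asymptotically uniform and independent of $z'$. Since $|\xi|<1$, we have $\|(I-\Pi)Mw\|\to0$. Lemma \ref{lem:limit} and Fatou's lemma give
\[
\E\,\cQ_\zeta(u,\eps z')\le0\qquad\text{for every }\eps>0 .
\]
Divide by $\eps^2$ and use Fatou's lemma again. Proposition \ref{prop:rigid}, applied to two opposite half-spaces, shows that $u=e^{i\phi}\pi(z_0)G_\zeta$ almost surely.

Thus every sequence has a subsequence along which the distance from $w$ to a Gabor filter at $\zeta_N+o(1)$ tends to $0$ in probability. By Step 1, the limit frequency satisfies $\alpha<|\xi|<1$ with probability at least $1-C\sqrt\alpha$. Choosing $\alpha$ small completes the proof.
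\end{proof}

\subsection{Proof of Corollary \ref{cor:density}}

\begin{proof}
In this proof, densities and unmarked integrals refer to Lebesgue measure normalized to give $\Omega$ mass $1$. The measure $d\zeta$ is $(1+o(1))n$ times this measure. By Theorem \ref{thm:layer}, the distribution of the parameters has the same weak limits as $\E\,\nu_w$, whose density is $\varrho_N=(1+o(1))\,n\ip{T_\zeta g}{ST_\zeta g}$. By the Cauchy--Schwarz inequality,
\[
\int\varrho_N^2\le(1+o(1))\,n\int\|ST_\zeta g\|^2d\zeta=(1+o(1))\,n\tr S^2 .
\]
So each subsequential limit has a density $\varrho\in L^2(\Omega)$ with $\int\varrho^2\le\liminf n\tr S^2$. By Lemma \ref{lem:limit}, the value of $J$ at a Gabor filter tends to $\sum_l\beta_l\E e^{-l|z|^2/2}=J_\infty(\zeta)$. Hence, along the subsequence,
\[
\liminf_N\frac{\cL_\eta(W)}m\ge\mathcal E(\varrho):=F(1)-\int J_\infty\varrho+\frac\eta2\int\varrho^2 .
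\]

Conversely, let $\varrho'$ be a continuous probability density that is even in $\xi$ and compactly supported in $0<|\xi|<1$. Form a layer of independent Gabor filters with $\zeta\sim\varrho'$ and uniform phases. Projecting them onto $\cH_0$ and normalizing changes them by $O(h^\infty)$. Averaging over the phases and using evenness,
\[
n\,\E\ip{w_1}{w_2}^2=n\,\E\,|\ip{T_{\zeta_1}G_{\zeta_1}}{T_{\zeta_2}G_{\zeta_2}}|^2+o(1)\longrightarrow\int\varrho'^2 .
\]
The limit follows from the decay of overlaps and Moyal's identity $(2\pi)^{-d}\int|A_{G_\zeta}|^2dz=1$. So the expected loss of this layer is $m(\mathcal E(\varrho')+o(1))$, and minimality gives $\mathcal E(\varrho)\le\mathcal E(\varrho')$.

The strictly convex functional $\mathcal E$ has the unique minimizer $\eta^{-1}\max(J_\infty-c,0)$ among probability densities on $\Omega$. This minimizer is even in $\xi$, so it is an $L^2$ limit of densities $\varrho'$ as above. Hence it equals $\varrho$.
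\end{proof}

\end{document}
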